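# Kernel Decision Rules under Hard Constraints: Optimal Convergence and Near-Optimal Feasibility in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a one-pass, sparse kernel method for multistage stochastic optimization with side information and pathwise convex constraints. Bertsimas and Villalobos Carballo proved that their kernel method has regularized optimality gap $O(1/(\lambda\sqrt N))$ after $N$ sample paths. They treated constraints by a penalty and obtained no rate for the violation. Our method has the optimal gap $O(1/(\lambda N))$ against the best feasible rule, with a constant that the constraints do not affect. It violates the constraints by $\delta$ or more with probability $\tilde O(d_\delta/N)$, where $d_\delta$ is the shattering dimension of the decision rules. For every choice of kernels, no method improves on this probability by more than logarithmic factors. We need no Slater point, Lagrange multiplier or recourse condition. For Gaussian kernels the number of stored paths is polylogarithmic in $N$, even when $\delta=1/N$. The analysis also covers arbitrary sequences, where it gives regret $O(\sqrt N)$ with only $\tilde O(d_\delta)$ violations.

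## 1 Introduction

Sequential decisions under uncertainty usually come with requirements that must hold on every realization. Orders cannot exceed a supplier's capacity, shipments must cover demand, and a reservoir must stay within its limits. A decision rule learned from historical paths should therefore be judged by two numbers: its expected cost, and how often it breaks a requirement.

Bertsimas and Villalobos Carballo (2023), building on Bertsimas and Koduri (2022), learn such rules in a reproducing kernel Hilbert space (RKHS). Their algorithm, SMOK, alternates a functional stochastic gradient step with a pruning step. Their main theorem bounds the expected regularized gap by $O(\eta/\lambda)$, which is $O(1/(\lambda\sqrt N))$ for their step size $\eta\propto N^{-1/2}$. Constraints enter through a quadratic penalty of weight $\psi$. The constant in the theorem then depends on $\psi$, and the mean square violation is shown to vanish only when $N\to\infty$ is followed by $\psi\to\infty$.

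In this paper we replace the penalty by a barrier built from the few paths on which a violation was observed. This gives the optimal rate for the gap together with a near-optimal probability of violation. The method still reads each path once and stores a sparse rule.

### 1.1 Related Literature

Without constraints, the rate $1/(\lambda N)$ is classical for dense stochastic gradient methods (Lacoste-Julien et al. 2012; Hazan and Kale 2014). Sparse kernel representations are studied by Engel et al. (2004), Koppel et al. (2019a), Li and Liao (2023) and Della Vecchia et al. (2024). We claim no novelty for the unconstrained rate alone, or for our pruning test, which is that of Engel et al.

Stochastic methods for constrained problems usually bound the average size of the violation. Koppel et al. (2019b) treat expectation constraints in an RKHS, with gap $O(N^{-1/2})$ and violation $O(N^{-1/4})$. Faster rates for almost sure constraints assume a square integrable multiplier (Fercoq et al. 2019) or linear regularity (Nedić and Necoara 2019). Converting such bounds into the probability of a violation of size $\delta$ costs a power of $1/\delta$. The scenario approach (Calafiore and Campi 2005) controls that probability directly, and margin bounds (Bartlett 1998) do so in infinite dimension. Both apply to rules that satisfy all $N$ sampled constraints, and both rely on independent data.

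In online convex optimization with adversarial constraints, Sinha and Vaze (2024) obtain regret $O(\sqrt N)$ and cumulative violation $\tilde O(\sqrt N)$. In $\mathbb R^d$, Sinha and Vaze (2025) trade regret $\tilde O(\sqrt{dN}+N^\beta)$ against violation $\tilde O(dN^{1-\beta})$. Balasundaram et al. (2026) reach violation $O(N^{1/3})$ in the plane, and Sarkar and Sinha (2026) reach logarithmic violation for strongly convex losses in fixed dimension. Cutting-plane methods give much smaller bounds when there is no competing objective (Gollapudi et al. 2021; see also Sakaue 2026). We know of no earlier method that keeps dimension-free optimal regret while bounding the *number* of violations by the dimension up to logarithms.

Several of our tools are borrowed. The barrier is the volumetric barrier of Vaidya (1996), in the regularized hybrid form of Lee et al. (2015). Jézéquel et al. (2022) used a volumetric barrier in online learning, for portfolio selection. Our objective update is a form of dual averaging (Xiao 2010). Weighting constraints exponentially in the past violation appears in Sinha and Vaze (2024). For the geometric view of shattering in normed spaces, see Mendelson and Schechtman (2004).

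### 1.2 Contributions

1. We prove the gap bound $6\kappa^2C^2/(\lambda N)$ under hard constraints, together with violation probability $\tilde O(d_\delta/N)$ (Theorem 1). If a strictly feasible rule exists, the probability bound holds for exact feasibility (Corollary 1).
2. We show that, for every choice of kernels, the first bound is optimal up to a constant and the second up to logarithms (Theorem 2).
3. We give deterministic guarantees for arbitrary sequences (Theorem 3). On a Euclidean ball in $\mathbb R^d$ they yield regret $O(\sqrt N)$ with cumulative violation $O(\sqrt d\log^{5/2}N)$ for general convex losses.
4. We bound the number of stored paths. It is polylogarithmic for Gaussian kernels (Proposition 1).

Sections 2 and 3 set up the problem and Section 4 describes the algorithm. Sections 5 and 6 state the convergence and complexity results. Proofs are in the appendices.

## 2 Problem Setting

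A path $z=(x,w_1,\dots,w_T)\in\mathcal Z$ consists of covariates $x\in\mathbb R^{q_0}$ and disturbances $w_t\in\mathbb R^{q_t}$. The decision at stage $t$ lies in $\mathbb R^{r_t}$ and may depend only on the history $z_{0:t-1}=(x,w_1,\dots,w_{t-1})$. A decision rule is thus a map
$$u(z)=\big(u_1(z_{0:0}),\dots,u_T(z_{0:T-1})\big)\in\mathbb R^r,\qquad r=r_1+\dots+r_T.$$
We consider the problem
$$\min_u\ E(u):=\mathbb E\,[c(u(z),z)]\qquad\text{s.t.}\qquad g(u(z),z)\le0\ \text{ almost surely.}\tag{1}$$
Several constraints are combined by taking their maximum. They may couple all stages and depend on the whole path. The unconstrained problem is the case $g\equiv0$. The law of $z$ is unknown, and we observe independent copies $z^1,\dots,z^N$.

## 3 Reproducing Kernel Hilbert Space Formulation with Constraints

Let $K_t$ be a kernel on stage-$t$ histories, with RKHS $\mathcal H_t$, and let $\mathcal H=\mathcal H_1^{r_1}\times\dots\times\mathcal H_T^{r_T}$. We write $\|\cdot\|$ for the norm of $\mathcal H$ and $|\cdot|$ for the Euclidean norm. Put $\kappa^2=\max_{t,z}K_t(z_{0:t-1},z_{0:t-1})$.

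For $y\in\mathbb R^r$, let $\phi(z,y)\in\mathcal H$ have components $y_{t,i}K_t(z_{0:t-1},\cdot)$. The reproducing property gives
$$\langle\phi(z,y),u\rangle=y^\top u(z),\qquad\|\phi(z,y)\|\le\kappa|y|,\qquad|u(z)|\le\kappa\|u\|.\tag{2}$$
We call $\phi(z,y)$ a *normal* when $|y|\le1$.

Fix $\lambda>0$, a radius $B>0$ and a tolerance $\delta>0$. Define
$$E^\lambda(u)=E(u)+\tfrac\lambda2\|u\|^2,\qquad E_n^\lambda(u)=c(u(z^n),z^n)+\tfrac\lambda2\|u\|^2,$$
$$\mathcal B=\{u\in\mathcal H:\|u\|\le B\},\qquad\mathcal U=\{u\in\mathcal B:\ g(u(z),z)\le0\text{ a.s.}\}.$$
The benchmark is the minimizer $u^\lambda$ of $E^\lambda$ over the closed convex set $\mathcal U$. The difficulty of learning the constraints is measured by the following form of the fat-shattering dimension.

**Definition 1.** The shattering dimension $d_\delta$ is the largest $m$ for which there are normals $a_1,\dots,a_m$ with this property: for every $\sigma\in\{-1,1\}^m$, some $u\in\mathcal B$ satisfies $\langle a_i,u\rangle=\sigma_i\delta$ for all $i$.

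It depends only on the kernels and on $B/\delta$. Lemma 1 shows that $d_\delta\le\kappa^2B^2/\delta^2$ for all kernels, and gives much smaller bounds for smooth ones.

## 4 Constrained Multistage Optimization with Kernels

The algorithm stores a set $\mathbf D$ of paths, a quadratic model $Q$ of the past losses, and a list of cuts. It uses weights $\alpha_0\ge0$ and $\alpha_1,\dots,\alpha_N>0$. Write $A_n=\alpha_0+\dots+\alpha_n$ and $W=\alpha_1+\dots+\alpha_N$. With $C$ the Lipschitz constant of the cost, set
$$L=\log\Big(3+\frac{2\kappa B}{\delta}\Big),\qquad\varepsilon=\frac1{(54L)^2},\qquad\rho=\frac{\kappa}{\sqrt N},\qquad\zeta=\frac{\kappa^2C^2}{\lambda N}.$$
Choose an integer $P\ge7776\,(d_\delta+1)L^2$. Any upper bound on $d_\delta$ may be used here. Finally, set
$$\theta=\frac P{B^2},\qquad\bar R=\frac{P\sqrt\varepsilon}{18}.$$
Order statements refer to the smallest admissible $P$.

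### 4.1 Projected Gradients

Let $\mathcal H_{\mathbf D}$ be the span of all $\phi(z,y)$ with $z\in\mathbf D$, and let $\Pi_{\mathbf D}$ be the orthogonal projection onto it. We call a path $z$ *new* if, for some $t$, the function $K_t(z_{0:t-1},\cdot)$ is at distance more than $\rho$ from the span of $\{K_t(z'_{0:t-1},\cdot):z'\in\mathbf D\}$. New paths are stored.

Let $u^n$ be the current rule and let $c'_n$ be a subgradient of $c(\cdot,z^n)$ at $u^n(z^n)$. After $\mathbf D$ has been updated, we model the $n$-th loss by
$$\ell_n(u)=\langle p^n,u\rangle+\tfrac\lambda2\|u\|^2-\tfrac\lambda4\|u-u^n\|^2,\qquad p^n=\Pi_{\mathbf D}\,\phi(z^n,c_n').\tag{3}$$
The last term gives up half of the curvature to absorb the projection error.

### 4.2 Cuts and the Barrier

Let $v_n=g(u^n(z^n),z^n)$. If $v_n\ge\delta$, take a subgradient $g_n'$ of $g(\cdot,z^n)$ at $u^n(z^n)$ and form the *cut*
$$s(u)=\langle a,u^n-u\rangle-(v_n-\delta),\qquad a=\phi(z^n,g_n').\tag{4}$$
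Let $\omega(\tau)=\tau-1-\log\tau\ge0$. For a list of cuts $s_1,\dots,s_k$ with normals $a_1,\dots,a_k$, define
$$R(u)=\frac{\varepsilon\theta}2\|u\|^2+\frac12\log\det\Big(I+\frac1\theta\sum_{i=1}^k\frac{a_i\otimes a_i}{s_i(u)^2}\Big)+\varepsilon\sum_{i=1}^k\omega\Big(\frac{s_i(u)}{2\kappa B}\Big)\tag{5}$$
if every $s_i(u)>0$, and $R(u)=+\infty$ otherwise. All three terms are nonnegative. The determinant equals that of the $k\times k$ matrix $I+\big[\langle a_i,a_j\rangle/(\theta s_i(u)s_j(u))\big]_{ij}$, so kernel evaluations suffice to compute it.

### 4.3 The Algorithm

**Algorithm 1.** Start with $\mathbf D=\emptyset$, no cuts, $Q(u)=\frac{\lambda\alpha_0}4\|u\|^2$, barrier weight $\nu=\zeta W/\bar R$ and counter $\chi=0$. For $n=1,\dots,N$:

1. Compute $u^n=\arg\min_{u\in\mathcal B}\ Q(u)+\frac{\alpha_n\lambda}2\|u\|^2+\nu R(u)$.
2. Read $z^n$. Add it to $\mathbf D$ if it is new or if $v_n\ge\delta$.
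3. Replace $Q$ by $Q+\alpha_n\ell_n$.
4. If $v_n<\delta$, put $\chi_n=0$. Otherwise append the cut (4) and increase $\chi$ by
$$\chi_n=\max\Big\{1,\ \frac{P\,(v_n-\delta)^2}{18L\kappa^2B^2}\Big\}.$$
5. If $\chi\ge P$, *restart*. Compute $\bar u=\arg\min_{\mathcal B}(Q+\nu R)$ and set $Q(u)=\frac{\lambda A_n}4\|u-\bar u\|^2$. Then delete all cuts, set $\chi=0$ and double $\nu$.

Output $\hat u=u^I$, where $\mathbb P(I=n)=\alpha_n/W$. The index $I$ is drawn beforehand, independently of the data. If a minimization has no finite value, output $0$. Under the assumptions below this has probability zero.

We call the period between restarts a *phase*. The analysis rests on the following accounting. Each cut raises the minimum of $Q+\nu R$ by a fixed multiple of $\nu$, while the barrier stays below $\bar R$ at every feasible rule. A completed phase therefore earns a surplus against all feasible rules, and this surplus pays for doubling $\nu$. The advantage of any rule over a feasible one is bounded, so only logarithmically many doublings can occur.

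## 5 Convergence Analysis

We use three assumptions.

**Assumption 1.** The space $\mathcal Z$ is compact, the kernels are continuous, and $\kappa>0$.

**Assumption 2.** For every $z$, the function $c(\cdot,z)$ is convex and $C$-Lipschitz, and $g(\cdot,z)$ is convex and $1$-Lipschitz. These functions and the chosen subgradients are measurable, and $c(0,z)$ is integrable.

**Assumption 3.** The set $\mathcal U$ is nonempty.

The condition on $g$ is a normalization, since any nonempty closed convex set of admissible decisions is described by its distance function.

The ball is no restriction when $B\ge\|u'\|+2\kappa C/\lambda$ for some feasible $u'\in\mathcal H$. Indeed, $E^\lambda(u)\le E^\lambda(u')$ implies $\frac\lambda2(\|u\|^2-\|u'\|^2)\le\kappa C(\|u\|+\|u'\|)$, and hence $\|u\|\le B$. In particular, $g\equiv0$ and $B=2\kappa C/\lambda$ recover the setting of Theorem 1 of Bertsimas and Villalobos Carballo.

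Define
$$J=\log_2N+2\log_2\Big(4+\frac{\lambda B}{\kappa C}\Big).$$
Probabilities and expectations below are over the sample, the index $I$ and an independent path $z$.

**Theorem 1.** *Under Assumptions 1–3, the output of Algorithm 1 with $\alpha_n=n$ for $0\le n\le N$ satisfies*

$$\text{(a)}\qquad\mathbb E\big[E^\lambda(\hat u)-E^\lambda(u^\lambda)\big]\le\frac{6\kappa^2C^2}{\lambda N},$$

$$\text{(b)}\qquad\mathbb P\big(g(\hat u(z),z)\ge\delta\big)\le\frac{2PJ}N=O\Big(\frac{(d_\delta+1)L^2J}N\Big),$$

$$\text{(c)}\qquad\mathbb E\big[(g(\hat u(z),z)-\delta)_+^2\big]\le\frac{72\,\kappa^2B^2LJ}N.$$

*Proof.* See Appendix C.

The right side of (a) does not involve $g$, $\delta$, $B$ or $d_\delta$. Part (c) gives a dimension-free rate for the mean square violation. The next result shows that (a) and (b) leave little room, even for methods that store all the data.

**Theorem 2.** *Fix any kernels satisfying Assumption 1 and any learning method, possibly randomized. For each statement below there is an instance satisfying Assumptions 1–3, with a suitable range for the last disturbance $w_T$, on which the statement holds.*

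*(a) If $B\ge\kappa C/\lambda$ and the method outputs $\hat u\in\mathcal H$, then $\mathbb E[E^\lambda(\hat u)-E^\lambda(u^\lambda)]\ge\kappa^2C^2/(32\lambda N)$.*

*(b) If the method outputs any measurable decision rule $\hat u$, then $\mathbb P(g(\hat u(z),z)\ge\delta)\ge\min\{d_\delta,N\}/(8N)$.*

*Proof.* See Appendix D.

A strictly feasible rule allows the tolerance to be removed.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with $\alpha_n=n$ and with $g+\delta$ in place of $g$.*

*(a) If some $u^\circ\in\mathcal B$ has $g(u^\circ(z),z)\le-\gamma$ almost surely, and $\delta\le\gamma$, then*
$$\mathbb E\big[E^\lambda(\hat u)-E^\lambda(u^\lambda)\big]\le\frac{6\kappa^2C^2}{\lambda N}+\frac\delta\gamma\Big(2\kappa CB+\frac{\lambda B^2}2\Big),\qquad\mathbb P\big(g(\hat u(z),z)\ge0\big)\le\frac{2PJ}N.$$

*(b) Suppose the kernels are universal and some continuous rule $u^\circ$ has $g(u^\circ(z),z)\le-\gamma<0$ almost surely. Let $E^*$ be the value of (1) over continuous rules. With $\lambda=N^{-1/2}$, $B=N^{1/8}$ and $\delta=N^{-1/8}$,*
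$$\limsup_{N\to\infty}\mathbb E[E(\hat u)]\le E^*,\qquad\mathbb P\big(g(\hat u(z),z)\ge0\big)=O(N^{-1/2}\log^3N).$$

*Proof.* See Appendix C.

Part (b) replaces the iterated limit of the penalty method by a single limit with explicit parameters.

Independence is used only to pass from the observed paths to a fresh one. Without it, we have the following guarantee.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $z^1,\dots,z^N$ be arbitrary, possibly chosen in response to the iterates. Run Algorithm 1 with $\alpha_0=N$, $\alpha_1=\dots=\alpha_N=1$ and $\lambda=2\kappa C/(B\sqrt N)$. If $u\in\mathcal B$ satisfies $g(u(z^n),z^n)\le0$ for all $n$, then*
$$\sum_{n=1}^N\big[c(u^n(z^n),z^n)-c(u(z^n),z^n)\big]\le3\kappa CB\sqrt N,$$
$$\#\{n:v_n\ge\delta\}\le PJ,\qquad\sum_{n=1}^N(v_n)_+\le N\delta+6\kappa BJ\sqrt{PL}.$$

*Proof.* See Appendix C.

The proof uses only convexity and the Lipschitz bounds in each round, so the cost and constraint functions may change arbitrarily between rounds. Take $T=1$, $K_1\equiv1$ and $r=d$, so that $\mathcal H=\mathbb R^d$ and $d_\delta\le d$. With $\delta=B/N$, the regret is at most $3CB\sqrt N$ and the cumulative violation is $O(B\sqrt d\log^{5/2}N)$. Only $O(d\log^3N)$ rounds have a violation of $B/N$ or more.

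## 6 Complexity Analysis

Let $M$ be the total number of insertions into $\mathbf D$. We keep an orthonormal basis of the stored kernel functions at each stage and work in these coordinates.

***Space:*** Besides the $M$ paths, we store $T$ triangular factors and $O(M)$ vectors of length at most $rM$. This takes $O((T+r)M^2)$ numbers.

***Time:*** Steps 2–4 take $O(TM)$ kernel evaluations and $O((T+r)M^2)$ arithmetic operations. The minimizers in Steps 1 and 5 lie in the span of the current normals and the linear coefficient of $Q$. Each is therefore found by a convex program in at most $P+1$ variables, which has a closed-form solution when there are no cuts. Our analysis treats these programs as solved exactly.

**Proposition 1.** *In the setting of Theorem 1 (almost surely) or of Theorem 3, the following hold.*

*(a) $M\le PJ+M_0$, where $M_0$ is the number of balls of radius $\kappa/(2\sqrt N)$ needed to cover $\{(K_t(z_{0:t-1},\cdot))_{t\le T}:z\in\mathcal Z\}$. If $g\equiv0$, then $M\le M_0$.*

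*(b) Fix Gaussian kernels, $\mathcal Z$ and $r$, and put $q=q_0+\dots+q_{T-1}$. If $B/\delta$ and $\lambda B/C$ are at most polynomial in $N$, then*
$$d_\delta=O(\log^qN),\qquad P=O(\log^{q+2}N),\qquad M=O(\log^{q+3}N).$$

*Proof.* See Appendix C.

The model order bound for SMOK is also a covering number at a radius of order $N^{-1/2}$. Thus the faster rate needs no finer pruning.

For Gaussian kernels and fixed $\lambda$, $B$ and $\gamma$, take $\delta=\gamma/N$ in Corollary 1(a). The gap is then $O(1/N)$, the rule is exactly feasible with probability $1-O(\log^{q+3}N/N)$, and every iteration works on an object of polylogarithmic size.

## 7 Conclusion

Hard constraints need not slow down sparse kernel methods for multistage problems. A single pass achieves the optimal gap $O(1/(\lambda N))$, and its probability of violation is within logarithmic factors of the best that any method can achieve with the same kernels. Our results are theoretical, and we have not optimized the constant in $P$. We leave open how much of the factor $L^2J$ is necessary.

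## Appendix A. Restricted Invertibility Overview

For a matrix $G$, let $G_S$ denote its principal submatrix on the index set $S$. We use the restricted invertibility theorem of Spielman and Srivastava (2012), applied to the columns of $G^{1/2}$ with parameter $1/2$.

**Proposition 2.** *Let $G\ne0$ be a positive semidefinite $k\times k$ matrix. There is a set $S$ with $|S|\ge\lfloor\operatorname{tr}G/(4\|G\|_{\rm op})\rfloor$ such that $G_S\succeq\frac{\operatorname{tr}G}{4k}I$.*

We also use an elementary fact. If $a_1,\dots,a_m$ have an invertible Gram matrix $G$, then
$$\min\{\|u\|^2:\langle a_i,u\rangle=b_i\text{ for all }i\}=b^\top G^{-1}b.\tag{6}$$

## Appendix B. Lemmas

Assumptions 1 and 2 are in force throughout.

**Lemma 1.** *If every normal is within distance $\varrho$ of a subspace of dimension $k$, then $d_\delta\le2k+B^2\varrho^2/\delta^2$. In particular, $d_\delta\le\kappa^2B^2/\delta^2$.*

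*Proof.* Let $a_1,\dots,a_m$ be as in Definition 1, with $m>k$. They are linearly independent, because the sign vectors span $\mathbb R^m$. Averaging (6) over $b=\delta\sigma$ gives $\operatorname{tr}G^{-1}\le B^2/\delta^2$.

Let $(a_i^*)$ be the dual basis in their span, so that $\sum_i\|a_i^*\|^2=\operatorname{tr}G^{-1}$. The orthogonal projection onto the span is $\Pi=\sum_ia_i\otimes a_i^*$. Let $\Pi'$ project onto the orthogonal complement of the given subspace. Then
$$m-k\le\operatorname{tr}(\Pi'\Pi)=\sum_i\langle\Pi'a_i,a_i^*\rangle\le\sqrt m\,\varrho B/\delta.$$
Squaring and dividing by $m$ gives the first claim. For the second, take $k=0$ and $\varrho=\kappa$. ∎

**Lemma 2.** *The Gram matrix $G$ of any $k\le P$ normals satisfies $\log\det\big(I+G/(\theta\delta^2)\big)\le8(d_\delta+1)L$.*

*Proof.* Let $\mu_j$ be the eigenvalues of $G$. Put $\vartheta=\theta\delta^2=P\delta^2/B^2$ and $d=\sum_j\min\{1,\mu_j/\vartheta\}$. We claim that $d<4m$, where $m=d_\delta+1$.

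Suppose not. Let $G'\preceq G$ have the same eigenvectors as $G$, with eigenvalues $\min\{\mu_j,\vartheta\}$. Then $\operatorname{tr}G'=\vartheta d$ and $\|G'\|_{\rm op}\le\vartheta$. By Proposition 2, after discarding indices if necessary, there is a set $S$ of size $m$ with
$$G_S\succeq G'_S\succeq\frac{\vartheta d}{4P}I\succeq\frac{m\delta^2}{B^2}I.$$
By (6), every pattern $\delta\sigma$ on $S$ is attained in $\mathcal B$. This contradicts Definition 1 and proves the claim.

Next, $\mu_j\le k\kappa^2$ gives $\mu_j/\vartheta\le\kappa^2B^2/\delta^2$. Since $L\ge1$, it follows that $\log(1+\mu_j/\vartheta)\le2L\min\{1,\mu_j/\vartheta\}$. Sum over $j$. ∎

**Lemma 3.** *Suppose the list has at most $P$ cuts, $u\in\mathcal B$, and $\delta\le s_i(u)\le2\kappa B$ for all $i$. Then $R(u)\le\bar R$.*

*Proof.* The first term of (5) is at most $\varepsilon P/2$. The third is at most $\varepsilon PL$, since $\omega(\tau)\le-\log\tau$ for $\tau\le1$. Together they are at most $\frac32\varepsilon PL=P\sqrt\varepsilon/36$.

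By Lemma 2 and monotonicity of the determinant, the second term is at most
$$4(d_\delta+1)L\le\frac{P}{1944L}=\frac{P\sqrt\varepsilon}{36}.\qquad∎$$

The next lemma shows that a cut gains order $\sqrt\varepsilon$. In Lemma 3, the logarithmic part of the barrier cost only $\varepsilon L$ per cut.

**Lemma 4.** *The function $R$ is convex. Let $R(u_0)<\infty$, and let $R^+$ be obtained by appending a cut $s$ with normal $a$ and $s(u_0)\le0$. Then, for every $u$,*
$$R^+(u)-R(u_0)-\langle\nabla R(u_0),u-u_0\rangle\ge\max\Big\{\frac{\sqrt\varepsilon}6,\ \frac{\varepsilon\theta\,s(u_0)^2}{2\kappa^2}\Big\}.\tag{7}$$

*Proof.* Let $R(u)<\infty$ and $\Delta=u-u_0$. Define
$$\Omega(u)=\theta I+\sum_i\frac{a_i\otimes a_i}{s_i(u)^2},\qquad\pi_i=\frac{\langle a_i,\Omega(u_0)^{-1}a_i\rangle}{s_i(u_0)^2},\qquad h_i=\frac{s_i(u)}{s_i(u_0)}-1=-\frac{\langle a_i,\Delta\rangle}{s_i(u_0)}.$$
Put $Y=\langle\Delta,\Omega(u_0)\Delta\rangle=\theta\|\Delta\|^2+\sum_ih_i^2$. The Cauchy–Schwarz inequality gives
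$$h_i^2\le\pi_iY.\tag{8}$$

*The old cuts.* Let $G$ be the Gram matrix of their normals. Expanding the determinant in principal minors shows that the second term of (5) equals $f(\xi)$ at $\xi_i=-\log s_i(u)$, where
$$f(\xi)=\frac12\log\sum_S\theta^{-|S|}\det(G_S)\exp\Big(2\sum_{i\in S}\xi_i\Big).$$
This log-sum-exp function is convex. Its partial derivatives at the point corresponding to $u_0$ are the numbers $\pi_i$. Hence, from $u_0$ to $u$, the second term increases by at least $-\sum_i\pi_i\log(1+h_i)$, while its linearization increases by $-\sum_i\pi_ih_i$. Treating the other two terms exactly, we obtain
$$R(u)-R(u_0)-\langle\nabla R(u_0),\Delta\rangle\ge\Gamma(\Delta):=\frac{\varepsilon\theta}2\|\Delta\|^2+\sum_i(\pi_i+\varepsilon)\,\omega(1+h_i)\ge0.\tag{9}$$
In particular, $R$ is convex.

*The new cut.* We may assume $R^+(u)<\infty$. Then $0<s(u)=s(u_0)-\langle a,\Delta\rangle$. It follows that $|s(u_0)|\le\kappa\|\Delta\|$. Together with (9) and $R^+\ge R$, this proves the second bound in (7).

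It also follows that
$$s(u)^2\le\langle a,\Delta\rangle^2\le\langle a,\Omega(u)^{-1}a\rangle\,\langle\Delta,\Omega(u)\Delta\rangle.$$
The rank-one determinant formula and the inequality $\log(1+1/\tau)\ge1/(1+\tau)$ now give
$$R^+(u)-R(u)\ge\frac12\log\Big(1+\frac{\langle a,\Omega(u)^{-1}a\rangle}{s(u)^2}\Big)\ge\frac1{2\,(1+\langle\Delta,\Omega(u)\Delta\rangle)}.\tag{10}$$

We finish with two cases, using $\omega(1+h)\ge h^2/3$ for $|h|\le\frac12$.

*Case 1: all $|h_i|\le\frac12$.* This includes the empty list. Here $\Gamma(\Delta)\ge\varepsilon Y/3$ and $\Omega(u)\preceq4\Omega(u_0)$. By (9) and (10), the left side of (7) is at least
$$\frac{\varepsilon(1+4Y)}{12}+\frac1{2(1+4Y)}-\frac\varepsilon{12}\ge\sqrt{\frac\varepsilon6}-\frac\varepsilon{12}\ge\frac{\sqrt\varepsilon}6.$$

*Case 2: $|h_j|=\max_i|h_i|>\frac12$.* Put $\tau=1/(2|h_j|)<1$. Each term of $\Gamma$ is nondecreasing along rays from the origin. Also, (8) gives $\pi_j>0$ and $\tau^2Y\ge1/(4\pi_j)$. Hence
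$$\Gamma(\Delta)\ge\Gamma(\tau\Delta)\ge\frac{\varepsilon\tau^2Y}3+\frac{\pi_j}{12}\ge\frac{\varepsilon}{12\pi_j}+\frac{\pi_j}{12}\ge\frac{\sqrt\varepsilon}6.$$
The claim follows from (9) and $R^+\ge R$. ∎

The remaining lemmas are deterministic. Call $u\in\mathcal B$ *compatible* if $g(u(z^n),z^n)\le0$ for all $n\le N$.

**Lemma 5.** *Let $u$ be compatible. Then:*

*(a) $R(u)\le\bar R$ throughout the run.*

*(b) Each minimization has a unique solution, and it lies in $\mathcal H_{\mathbf D}$.*

*(c) Each phase has at most $P$ cuts, and the sum of $(v_n-\delta)_+^2$ over the phase is at most $36L\kappa^2B^2$.*

*Proof.* We argue by induction along the run. For a cut (4), the subgradient inequality and (2) give
$$v_n\le v_n-g(u(z^n),z^n)\le\langle a,u^n-u\rangle\le2\kappa B.$$
Thus $\delta\le s(u)\le2\kappa B$ and $1\le\chi_n\le P$.

Before the last cut of a phase, the counter is below $P$. So a phase has at most $P$ cuts, and its counter never exceeds $2P$. The definition of $\chi_n$ now gives (c), and Lemma 3 gives (a).

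Each objective is strongly convex, lower semicontinuous and finite at $u$. It therefore has a unique minimizer on $\mathcal B$. The objective is a positive multiple of $\|\cdot\|^2$ plus a function of the inner products with the current normals and with the linear coefficient of $Q$. These vectors lie in $\mathcal H_{\mathbf D}$. Projecting onto their span preserves the inner products and does not increase the norm, so the minimizer lies in that span. ∎

**Lemma 6.** *For every $u\in\mathcal H$, we have $E_n^\lambda(u^n)-E_n^\lambda(u)\le\ell_n(u^n)-\ell_n(u)+\zeta$.*

*Proof.* After Step 2 the path $z^n$ is not new, so $\|\phi(z^n,c_n')-p^n\|\le C\rho$. By convexity,
$$c(u^n(z^n),z^n)-c(u(z^n),z^n)\le\langle p^n,u^n-u\rangle+C\rho\|u^n-u\|.$$
The last term is at most $\frac\lambda4\|u^n-u\|^2+C^2\rho^2/\lambda$, and $C^2\rho^2/\lambda=\zeta$. Add the regularizers and use (3). ∎

**Lemma 7.** *Let $u$ be compatible, and let $j$ be the total number of restarts. Then*
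$$\frac1W\sum_{n=1}^N\alpha_n\big[E_n^\lambda(u^n)-E_n^\lambda(u)\big]\le\frac{\lambda\alpha_0B^2}{4W}+\frac{\kappa^2C^2}{\lambda W}\sum_{n=1}^N\frac{\alpha_n^2}{A_n}+(3-2^j)\zeta.$$

*Proof.* We track the potential
$$\Psi=Q(u)-\min_{\mathcal B}(Q+\nu R).$$
By induction, $Q$ has Hessian $\frac{\lambda A_n}2I$ after iteration $n$.

*Steps 1–4.* Let $Q,R$ denote the state before these steps, and $Q^+,R^+$ the state after them. Put $F=Q+\frac{\alpha_n\lambda}2\|\cdot\|^2$. Take $u'\in\mathcal B$ with $R^+(u')<\infty$, and let $\Delta=u'-u^n$. Expanding the quadratic $Q^+$ at $u^n$ gives
$$Q^+(u')=Q(u^n)+\alpha_n\ell_n(u^n)+\langle\nabla F(u^n)+\alpha_np^n,\Delta\rangle+\frac{\lambda A_n}4\|\Delta\|^2.$$
We also have
$$R^+(u')\ge R(u^n)+\langle\nabla R(u^n),\Delta\rangle+\frac{\sqrt\varepsilon}6\chi_n.$$
Without a cut, this is convexity. With a cut, it is Lemma 4, because $s(u^n)=\delta-v_n\le0$ and $3\sqrt\varepsilon=1/(18L)$.

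Optimality in Step 1 gives $\langle\nabla F(u^n)+\nu\nabla R(u^n),\Delta\rangle\ge0$. Since $\|p^n\|\le\kappa C$,
$$\alpha_n\langle p^n,\Delta\rangle+\frac{\lambda A_n}4\|\Delta\|^2\ge-\frac{\alpha_n^2\kappa^2C^2}{\lambda A_n}.$$
Combine these facts, minimize over $u'$, and use $(Q+\nu R)(u^n)\ge\min_{\mathcal B}(Q+\nu R)$. The result is
$$\alpha_n\big[\ell_n(u^n)-\ell_n(u)\big]\le\Psi-\Psi^++\frac{\alpha_n^2\kappa^2C^2}{\lambda A_n}-\nu\frac{\sqrt\varepsilon}6\chi_n.\tag{11}$$

*A restart.* The new quadratic and the new barrier are nonnegative. The new potential is therefore at most $\frac{\lambda A_n}4\|u-\bar u\|^2$. In terms of the state just before the restart, strong convexity and Lemma 5(a) give
$$\frac{\lambda A_n}4\|u-\bar u\|^2\le(Q+\nu R)(u)-\min_{\mathcal B}(Q+\nu R)\le\Psi+\nu\bar R.$$
So a restart raises the potential by at most $\nu\bar R$, where $\nu$ is the weight before doubling.

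*Summation.* Let $\nu_i=2^i\zeta W/\bar R$ be the weight after $i$ restarts. Initially $\Psi\le\lambda\alpha_0B^2/4$. At the end, $\Psi\ge-\nu_jR(u)\ge-\nu_j\bar R$. Over a completed phase of weight $\nu_i$, the last terms of (11) sum to at most $-\nu_iP\sqrt\varepsilon/6=-3\nu_i\bar R$. Thus
$$\sum_n\alpha_n\big[\ell_n(u^n)-\ell_n(u)\big]\le\frac{\lambda\alpha_0B^2}4+\frac{\kappa^2C^2}\lambda\sum_n\frac{\alpha_n^2}{A_n}+\bar R\Big(\sum_{i=0}^j\nu_i-3\sum_{i=0}^{j-1}\nu_i\Big).$$
The last term equals $(2-2^j)\zeta W$. Apply Lemma 6 and divide by $W$. ∎

## Appendix C. Main Theorems

Theorems 1 and 3 both follow from one pathwise statement.

**Theorem 4 (Pathwise form of Theorems 1 and 3).** *Use the parameters of Theorem 1 and put $b=6$, or use those of Theorem 3 and put $b=4$. For every sequence of paths and every compatible $u$,*
$$\frac1W\sum_n\alpha_n\big[E_n^\lambda(u^n)-E_n^\lambda(u)\big]\le b\,\zeta,$$
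$$\#\{n:v_n\ge\delta\}\le PJ,\qquad\sum_n(v_n-\delta)_+^2\le36L\kappa^2B^2J.$$

*Proof.* With the parameters of Theorem 1, we have $\alpha_0=0$, $\alpha_n^2/A_n\le2$ and $W=N(N+1)/2$. The first two terms in Lemma 7 then sum to at most $4\zeta$.

With the parameters of Theorem 3, we have $W=N$, $\lambda B^2/4=\zeta$ and $\sum_n1/A_n\le1$. The same two terms sum to at most $2\zeta$.

In both cases the weighted average is at most $(b+1-2^j)\zeta$. This proves the first bound.

To bound $j$, put $\beta=\lambda B/(\kappa C)$. Since $u^n,u\in\mathcal B$,
$$E_n^\lambda(u^n)-E_n^\lambda(u)\ge-2\kappa CB-\frac{\lambda B^2}2=-N\zeta\Big(2\beta+\frac{\beta^2}2\Big).$$
Comparing this with the upper bound gives
$$2^{j+1}\le14+N(4\beta+\beta^2)\le N(4+\beta)^2.$$
Hence there are at most $j+1\le J$ phases. The other two bounds follow from Lemma 5(c). ∎

**Proof of Theorem 1.** The rule $u^\lambda$ is almost surely compatible, so Theorem 4 applies. The iterate $u^n$ depends only on $z^1,\dots,z^{n-1}$. Therefore $(u^n,z^n)$ has the same law as $(u^n,z)$. Taking expectations in the first bound of Theorem 4 gives (a).

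For any nonnegative measurable $h$, the inequality $\alpha_n/W\le2/N$ gives
$$\mathbb E\,h\big(g(\hat u(z),z)\big)=\sum_n\frac{\alpha_n}W\,\mathbb E\,h(v_n)\le\frac2N\,\mathbb E\sum_nh(v_n).$$
Take $h(v)=\mathbf 1\{v\ge\delta\}$ for (b), and $h(v)=(v-\delta)_+^2$ for (c). ∎

**Proof of Theorem 3.** Removing the regularizers from the first bound of Theorem 4 adds at most $\lambda B^2/2=2\zeta$. The regret is thus at most $6N\zeta=3\kappa CB\sqrt N$. The count of violations is part of Theorem 4. Finally, the Cauchy–Schwarz inequality gives
$$\sum_n(v_n)_+\le N\delta+\sum_n(v_n-\delta)_+\le N\delta+\sqrt{PJ}\,\sqrt{36L\kappa^2B^2J}.\qquad∎$$

**Proof of Corollary 1.** *(a)* The rule $u'=(1-\delta/\gamma)u^\lambda+(\delta/\gamma)u^\circ$ lies in $\mathcal B$ and is feasible for $g+\delta$. By convexity,
$$E^\lambda(u')-E^\lambda(u^\lambda)\le\frac\delta\gamma\big[E^\lambda(u^\circ)-E^\lambda(u^\lambda)\big]\le\frac\delta\gamma\Big(2\kappa CB+\frac{\lambda B^2}2\Big).$$
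Apply Theorem 1 to $g+\delta$, whose benchmark has value at most $E^\lambda(u')$.

*(b)* Fix a feasible continuous rule $u^*$ and $\tau\in(0,1)$. By universality, some $u'\in\mathcal H$ is uniformly within $\tau\gamma/2$ of $(1-\tau)u^*+\tau u^\circ$. Then $g(u'(z),z)\le-\tau\gamma/2$ almost surely, and
$$E(u')\le(1-\tau)E(u^*)+\tau E(u^\circ)+C\tau\gamma/2.$$
For large $N$, the rule $u'$ lies in $\mathcal B$ and is feasible for $g+\delta$. Theorem 1(a) gives
$$\mathbb E[E(\hat u)]\le E(u')+\frac\lambda2\|u'\|^2+\frac{6\kappa^2C^2}{\lambda N},$$
and the right side tends to $E(u')$. Let $\tau\to0$ and take the infimum over $u^*$.

The probability bound follows from Theorem 1(b), since Lemma 1 gives $d_\delta\le\kappa^2\sqrt N$. ∎

**Proof of Proposition 1.** *(a)* At most $PJ$ insertions are caused by violations. The paths inserted as new have feature vectors $(K_t(z_{0:t-1},\cdot))_{t\le T}$ at mutual distances greater than $\rho$. No ball of radius $\rho/2$ contains two of them.

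*(b)* Here $\kappa=1$. After rescaling, the stage-$t$ kernel is $e^{-|\xi-\xi'|^2/2}$ on a set where $|\xi|\le R_0$. It has the feature map $\xi\mapsto(e^{-|\xi|^2/2}\xi^\iota/\sqrt{\iota!})_\iota$, indexed by multi-indices $\iota$. There are at most $l^q$ coordinates of degree less than $l$. The remaining coordinates have squared norm
$$e^{-|\xi|^2}\sum_{i\ge l}\frac{|\xi|^{2i}}{i!}\le\frac{R_0^{2l}}{l!}.$$
Put $\varrho=\min\{\delta/B,\rho/\sqrt6\}$. For some $l=O(\log N)$, all kernel functions of a given stage are therefore within $\varrho$ of a subspace of dimension at most $k=l^q$. Lemma 1, applied to the product of these subspaces, gives $d_\delta\le2rk+1$. Since $L$ and $J$ are $O(\log N)$, the bounds on $d_\delta$ and $P$ follow, and $PJ=O(\log^{q+3}N)$.

It remains to count new paths. Suppose $m\le N$ paths were new because of stage $t$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of their stage-$t$ Gram matrix. Each of their kernel functions is farther than $\rho$ from the span of its predecessors, so $\prod_i\mu_i\ge\rho^{2m}$. Also, $\mu_1/\rho^2\le N^2$ and $\sum_{i>k}\mu_i\le m\varrho^2$. Using $1+\tau\ge2\sqrt\tau$, we obtain
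$$m\log2\le\sum_i\log(1+\mu_i/\rho^2)\le k\log(1+N^2)+\frac m6.$$
Hence $m\le2k\log(1+N^2)$. Sum over the stages and add $PJ$. ∎

## Appendix D. Lower Bounds

The kernels and the decisions do not depend on $w_T$, so its range may be chosen freely. Part (a) below is the standard two-point argument. Part (b) adapts the rare-points construction of Ehrenfeucht et al. (1989).

**Proof of Theorem 2(a).** Fix the history at a point where some $K_t$ has diagonal value $\kappa^2$. Let $a\in\mathcal H$ represent evaluation of $u_{t,1}$ at that point, so $\|a\|=\kappa$. Take $g\equiv0$ and cost $Cw_Tu_{t,1}$, where $w_T\in\{-1,1\}$ has mean $\pm\tau$ and $\tau^2=1/(8N)$.

The two minimizers are $u_\pm=\mp(C\tau/\lambda)a$, and both lie in $\mathcal B$. The corresponding gaps of any $u\in\mathcal H$ are $\frac\lambda2\|u-u_\pm\|^2$. Their sum is at least
$$\frac\lambda4\|u_+-u_-\|^2=\frac{\kappa^2C^2\tau^2}\lambda.$$

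The two laws of the sample have Kullback–Leibler divergence
$$N\tau\log\frac{1+\tau}{1-\tau}\le4N\tau^2=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. The two expected gaps therefore sum to at least $\kappa^2C^2\tau^2/(2\lambda)$. One of them is at least $\kappa^2C^2/(32\lambda N)$. ∎

**Proof of Theorem 2(b).** Let $m=\min\{d_\delta,N\}$, and let $\phi(\bar z^i,y^i)$, $i\le m$, be normals shattered as in Definition 1. Let the last disturbance be $w_T=(y,\tau)$ with $|y|\le1$ and $|\tau|\le\delta$. Take $c\equiv0$ and
$$g(u(z),z)=|y^\top u(z)-\tau|.$$

For $\sigma\in\{-1,1\}^m$, define a law as follows. With probability $1/(2N)$ for each $i\le m$, the path has the history of $\bar z^i$ and $w_T=(y^i,\sigma_i\delta)$. Call this a path of type $i$. With the remaining probability, the path has a fixed history and $w_T=(0,0)$. By Definition 1, each of these laws satisfies Assumption 3.

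Draw $\sigma$ uniformly. A given type $i$ is absent from the sample with probability $(1-\frac1{2N})^N\ge\frac12$. On that event, $\sigma_i$ is independent of the output $\hat u$. The number $(y^i)^\top\hat u(\bar z^i)$ does not depend on $w_T$, and it is at distance at least $\delta$ from one of $\pm\delta$. So a fresh path of type $i$ has $g\ge\delta$ with conditional probability at least $\frac12$.

Averaged over $\sigma$, the probability of a violation is at least
$$m\cdot\frac1{2N}\cdot\frac12\cdot\frac12=\frac m{8N}.$$
Some $\sigma$ attains at least this average. ∎
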